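# VANISHING AVERAGING IN VISCOSITY APPROXIMATION METHODS FOR NONEXPANSIVE MAPPINGS WITH EQUAL CYCLIC PRODUCTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Jung's modified Mann viscosity scheme is studied for finitely many nonexpansive mappings with a common fixed point and equal cyclic products, in a reflexive Banach space with a uniformly Gâteaux differentiable norm and the fixed point property. Suppose that the averaging parameters tend to zero but dominate the nonsummable viscosity parameters throughout each cycle. Then the scheme converges strongly to a common fixed point, provided that every nonempty invariant bounded closed convex set contains one. This proviso is automatic for commuting mappings and in uniformly smooth spaces. Strict convexity, Bauschke's condition and asymptotic regularity are not assumed. By contrast, for any averaging parameters bounded away from 0 and 1, the scheme fails for some such family in a renorming of $\ell_2$, even under Bauschke's condition; the number of mappings depends on the parameters. For parameters of bounded variation, we determine exactly when the scheme converges to the viscosity solution for all these spaces and families.

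## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$, $f:C\to C$ is a contraction with constant $k\in(0,1)$, and $\{\alpha_n\},\{\beta_n\}$ are sequences in $(0,1)$. We call $E$ *admissible* if it is reflexive, its norm is uniformly Gâteaux differentiable, and every nonexpansive self-mapping of a nonempty bounded closed convex subset of $E$ has a fixed point. Uniformly smooth spaces are admissible. (A recent preprint [14] announces that the last requirement follows from reflexivity. We do not use this.)

For one nonexpansive mapping $T$ with a fixed point in a uniformly smooth space, Kim and Xu [10] proved strong convergence of
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)Tx_n\big)$$
under the conditions

(H1) $\alpha_n\to0$ and $\beta_n\to0$;

(H2) $\sum\alpha_n=\infty$ and $\sum\beta_n=\infty$;

(H3) $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.

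For one mapping, the requirements on $\{\beta_n\}$ in (H1) and (H2) are inessential. The viscosity method of Moudafi [13] and Xu [20] has $\beta_n=0$. Suzuki [18] took $\beta_n$ constant, and Yao, Chen and Yao [21] allowed

(H4) $0<\liminf\beta_n\le\limsup\beta_n<1$.

Now let $T_1,\dots,T_N:C\to C$ be nonexpansive, with $F:=\bigcap_iFix(T_i)\ne\emptyset$, and put $T_{n+N}=T_n$. Jung [9] introduced the scheme
$$\text{(IS)}\qquad x_0\in C,\qquad y_n=\beta_nx_n+(1-\beta_n)T_{n+1}x_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n .$$
In an admissible space he proved that $\{x_n\}$ converges strongly to the solution $q=Q(f)\in F$ of
$$\langle f(q)-q,\,J(p-q)\rangle\le0,\qquad p\in F, \tag{1.1}$$
where $J$ is the duality mapping. He assumed that $\{x_n\}$ is *asymptotically regular*, that is, $\|x_{n+N}-x_n\|\to0$, and that

(i) the $N$ cyclic products $T_{n+N}\cdots T_{n+1}$ coincide;

(ii) the fixed point set of each cyclic product is $F$;

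(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(B1) $\beta_n\to0$.

Condition (ii) goes back to Bauschke [2]. It fails even for a nontrivial plane rotation and its inverse.

In [9] the term $\beta_nx_n$ is treated as an error which (B1) makes negligible. We ask what this term actually does under (i). Can it replace (ii)? Can (B1) be replaced by (H4), as it can for one mapping? The answers are yes and no, respectively. We use the condition

(ii′) every nonempty bounded closed convex subset of $C$ that is invariant under all $T_i$ meets $F$.

In an admissible space, (ii′) follows from (ii). It is also necessary if (IS) is to converge to a point of $F$ for all $f$ and $x_0$: take $x_0$ and a constant $f$ in the invariant set. Writing $\alpha(\Lambda)=\sum_{n\in\Lambda}\alpha_n$ and $\beta(\Lambda)=\sum_{n\in\Lambda}\beta_n$, we consider two domination conditions:

(D1) $\alpha_n/\beta_{n+i}\to0$ for $i=1,\dots,N$;

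(D2) for each $\varepsilon>0$ there is $n_0$ such that $\alpha(\Lambda)\le\varepsilon(1+\beta(\Lambda))$ for every finite interval $\Lambda$ of integers $\ge n_0$.

Our results, all in admissible spaces and with $F\neq\emptyset$, are the following.

- Conditions (i), (ii′), (C1), (B1) and (D1) imply $x_n\to Q(f)$ (Theorem 3.1). For commuting mappings, (i) and (ii′) hold automatically (Corollary 3.1).
- For any parameters satisfying (H4), there are a space and a finite family satisfying (i) and (ii) for which (IS) can stay at distance 1 from $F$ (Theorem 3.2).
- Under (H3), convergence to $Q(f)$ holds for all admissible spaces and all finite families satisfying (i) and (ii′) if and only if (C1), (B1) and (D2) hold (Theorem 3.3). In particular, both of Kim and Xu's conditions $\beta_n\to0$ and $\sum\beta_n=\infty$ become necessary.

Convergence theorems that avoid (ii) usually rely on strict or uniform convexity; see, for example, Aoyama and Toyoda [1, Theorem 4.1]. Without it, Ishikawa [8] and Suzuki [16] treated commuting families on compact sets, using nested iterations and averages over the semigroup. The closest earlier result known to us is that of Suzuki [17]. He obtained strong convergence for commuting families by giving the mappings small weights $t_n,t_n^2,\dots$ that still dominate $\alpha_n$. His approximants are implicit and combine the mappings at each step. The scheme (IS) is explicit, evaluates one mapping per step, and needs no hierarchy of weights. Moreover, for $N\ge3$, condition (i) does not force commutativity: any two surjective isometries $T_1,T_2$ of $C$ satisfy it together with $T_3=(T_2T_1)^{-1}$.

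## 2. PRELIMINARIES AND LEMMAS

Let $E$ be admissible. By convexity,
$$\tfrac12\|x+y\|^2\ge\tfrac12\|x\|^2+\langle y,Jx\rangle,\qquad x,y\in E. \tag{2.1}$$
By uniform Gâteaux differentiability, for each $v\in E$ and $r>0$ there is a function $\omega\ge0$, with $\omega(t)\to0$ as $t\downarrow0$, such that
$$\tfrac12\|x+tv\|^2\le\tfrac12\|x\|^2+t\langle v,Jx\rangle+t\omega(t),\qquad \|x\|\le r,\ t>0. \tag{2.2}$$

We use the following two known results.

**Theorem A** ([15, 19]; see [1, Lemma 2.3]). *Let $E$ be admissible and let $T:C\to C$ be nonexpansive with $Fix(T)\ne\emptyset$. Then there is a sunny nonexpansive retraction $P$ of $C$ onto $Fix(T)$. It satisfies $\langle x-Px,J(p-Px)\rangle\le0$ for $x\in C$ and $p\in Fix(T)$.*

**Lemma 2.1** (see [20]). *If $0\le s_{n+1}\le(1-\lambda_n)s_n+\gamma_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, $\gamma_n\ge0$ and $\sum\gamma_n<\infty$, then $s_n\to0$.*

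For the rest of this section assume $0\in C$. Let $K$ be the closure of $\bigcup_{t>0}t^{-1}C$. It is a closed convex cone, and $V=\{v\in K:\|v\|\le1\}$ is weakly compact. The sets $t^{-1}C$ increase as $t$ decreases. Hence for each $v\in V$ we can fix points $v_t\in C$ with $v_t/t\to v$ as $t\downarrow0$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. A *state* is a bounded sequence $\xi=(\xi_\nu)$ in $C$. Mappings act on states termwise. Put
$$\varphi_\xi(y)=\lim_{\mathcal U}\tfrac12\|\xi_\nu-y\|^2\quad(y\in E),\qquad j_\xi=\text{weak}^*\text{-}\lim_{\mathcal U}J\xi_\nu .$$
From (2.1) and (2.2) we get
$$\varphi_\xi(y)\ge\varphi_\xi(0)-\langle y,j_\xi\rangle, \tag{2.3}$$
$$\varphi_\xi(y_t)\le\varphi_\xi(0)-t\langle v,j_\xi\rangle+o(t)\quad\text{whenever } y_t/t\to v\text{ in }E. \tag{2.4}$$
The term $o(t)$ is uniform over states lying in a fixed ball. If $h:C\to C$ is nonexpansive, then
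$$\varphi_{h\xi}(hy)\le\varphi_\xi(y),\qquad y\in C. \tag{2.5}$$

**Lemma 2.2.** (1) *If $\zeta=(\xi+\eta)/2$ and $\varphi_\xi(0)=\varphi_\eta(0)=\varphi_\zeta(0)$, then $j_\xi=j_\eta$.*

(2) *Let $h:C\to C$ be nonexpansive with $h0=0$. There is a mapping $D_h:V\to V$ such that*
$$\langle D_hv,j_{h\xi}\rangle\ge\langle v,j_\xi\rangle$$
*for every $v\in V$ and every state $\xi$ with $\varphi_{h\xi}(0)=\varphi_\xi(0)$.*

*Proof.* (1) For $v\in E$,
$$\varphi_\zeta(0)-t\langle v,j_\zeta\rangle\le\varphi_\zeta(tv)\le\tfrac12\varphi_\xi(2tv)+\tfrac12\varphi_\eta(0)\le\varphi_\zeta(0)-t\langle v,j_\xi\rangle+o(t).$$
Using both $v$ and $-v$ gives $j_\zeta=j_\xi$. By symmetry $j_\zeta=j_\eta$.

(2) The points $t^{-1}h(v_t)$ lie in $K$ and have norm at most $1+o(1)$. Let $D_hv\in V$ be one of their weak cluster points as $t\downarrow0$. By (2.3)–(2.5),
$$\varphi_\xi(0)-\langle h(v_t),j_{h\xi}\rangle\le\varphi_{h\xi}(h(v_t))\le\varphi_\xi(0)-t\langle v,j_\xi\rangle+o(t).$$
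Cancel $\varphi_\xi(0)$, divide by $t$ and pass to the cluster point. $\square$

## 3. MAIN RESULTS

In this section $T_1,\dots,T_N$ are nonexpansive self-mappings of $C$ with $F\ne\emptyset$. We first check that $Q(f)$ exists under (ii′). The construction of the retraction is Bruck's [3].

**Proposition 3.1.** *If $E$ is admissible and (ii′) holds, then (1.1) has a unique solution $Q(f)\in F$.*

*Proof.* Let $\mathcal N$ be the set of nonexpansive self-mappings of $C$ that fix $F$ pointwise. It is convex, closed under composition, and compact for pointwise weak convergence. Write $g\preceq h$ if $\|gx-gy\|\le\|hx-hy\|$ for all $x,y\in C$. The sets $\{g:g\preceq h\}$ are closed. So Zorn's lemma gives $r\in\mathcal N$ such that $g\preceq r$ implies $r\preceq g$.

For $z\in C$, the set $\{grz:g\in\mathcal N\}$ is weakly compact, convex and invariant under all $T_i$. By (ii′) it contains a point $p=grz\in F$. Since $gr\preceq r$, we have $\|rz-rp\|\le\|grz-grp\|=0$, so $rz=p$. Thus $Fix(r)=F$.

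Let $P$ be the retraction given by Theorem A for $r$. The fixed point of the contraction $Pf$ solves (1.1). If $q,q'$ are solutions, adding their inequalities gives $(1-k)\|q-q'\|^2\le0$. $\square$

Assume (i), and denote the common cyclic product by $S$. Let $\Gamma$ be the semigroup generated by $I,T_1,\dots,T_N$. With $T_i'=T_{i+N-1}\cdots T_{i+1}$ we have $T_iT_i'=T_i'T_i=S$, and hence $T_iS=T_iT_i'T_i=ST_i$. Therefore $S$ commutes with every element of $\Gamma$, and
$$\text{for each }h\in\Gamma\text{ there are }h'\in\Gamma\text{ and }s\ge0\text{ with }hh'=h'h=S^s. \tag{3.1}$$

When $0\in F$, we attach two numbers to a state $\xi$. The first is $\mu(\xi)=\max_{v\in V}\langle v,j_\xi\rangle$. By (2.3),
$$\varphi_\xi(y)\ge\varphi_\xi(0)-\mu(\xi)\|y\|,\qquad y\in C. \tag{3.2}$$
The second, $\mu_F(\xi)$, is the least $\theta\ge0$ such that $\varphi_\xi(p)\ge\varphi_\xi(0)-\theta\|p\|$ for all $p\in F$. Thus $\mu_F(\xi)\le\mu(\xi)$.

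The next lemma gives an inequality in the other direction, and is our substitute for strict convexity. Its last step, finding a fixed point in a sublevel set of a Banach limit, is the familiar device of [15, 19].

**Lemma 3.1.** *Let $E$ be admissible, let (i) and (ii′) hold, and let $0\in F$. Given a state $\xi$ and an integer $r\ge0$, put $\xi^0=\xi$ and $\xi^i=T_{r+i}\xi^{i-1}$. Suppose that*
$$\varphi_{\xi^i}(0)=\varphi_\xi(0)\quad(i\ge0),\qquad j_{\xi^i}=j_\xi\quad(0\le i\le N).$$
*Then $\mu(\xi)\le\sup_{l\ge0}\mu_F(S^l\xi)$.*

*Proof.* Put $a=\varphi_\xi(0)$ and $c=\mu(\xi)$. For $h\in\Gamma$, (2.5) and (3.1) give $a=\varphi_{S^s\xi}(0)\le\varphi_{h\xi}(0)\le a$. So Lemma 2.2(2) applies to every mapping in $\Gamma$ and every state $h\xi$. Since $j_{\xi^0}=\dots=j_{\xi^N}$, the nonempty weakly compact set
$$M=\{v\in V:\langle v,j_\xi\rangle\ge c\}$$
is invariant under each $D_{T_i}$ and under $D_S$.

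Fix a Banach limit $\mathrm{LIM}$. For $h\in\Gamma$ define $\psi_h$ and $\lambda_h\in E^*$ by
$$\psi_h(y)=\mathrm{LIM}_l\,\varphi_{S^lh\xi}(y),\qquad\langle v,\lambda_h\rangle=\mathrm{LIM}_l\,\langle v,j_{S^lh\xi}\rangle .$$
Then $\psi_{Sh}=\psi_h$ and $\lambda_{Sh}=\lambda_h$. Since $S$ commutes with each $g\in\Gamma$, we also have
$$\psi_{gh}(gy)\le\psi_h(y)\quad(y\in C),\qquad\langle D_gv,\lambda_{gh}\rangle\ge\langle v,\lambda_h\rangle\quad(v\in V). \tag{3.3}$$

For $A\subset\Gamma$ put $M(A)=\{v\in M:\langle v,\lambda_h\rangle\ge c\text{ for all }h\in A\}$. We claim that $M(\Gamma)\ne\emptyset$. Suppose that $M(A)\neq\emptyset$. This has two consequences.

First, $D_{T_i}$ maps $M(A)$ into $M(T_iA)$. By induction on word length, $M(gA)\ne\emptyset$ for every $g\in\Gamma$.

Second, take $v\in M(A)$. The points $(D_S)^nv$ lie in $M(S^nA)=M(A)$, and for $0\le l\le n$,
$$\langle(D_S)^nv,j_{S^l\xi}\rangle\ge\langle(D_S)^{n-l}v,j_\xi\rangle\ge c .$$
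A weak cluster point of this sequence therefore lies in $M(A\cup\{I\})$.

Now let $h\in\Gamma$, with $h'$ as in (3.1). These two facts show in turn that
$$M(h'A),\qquad M(h'A\cup\{I\}),\qquad M(S^sA\cup\{h\})=M(A\cup\{h\})$$
are nonempty. Starting from $M(\emptyset)=M$, we find that $M(A)\ne\emptyset$ for every finite $A$. Weak compactness proves the claim.

Take $v\in M(\Gamma)$ and put $\psi=\sup_{h\in\Gamma}\psi_h$. All the states $h\xi$ lie in one ball. So $\psi$ is finite, convex and lower semicontinuous, and (2.4) gives
$$\psi(v_t)\le a-ct+o(t).$$
For $y\in C$, (3.3) gives $\psi_h(T_iy)=\psi_{T_iT_i'h}(T_iy)\le\psi(y)$. Hence the nonempty bounded closed convex set
$$\{y\in C:\|y\|\le\|v_t\|,\ \psi(y)\le\psi(v_t)\}$$
is invariant under all $T_i$. By (ii′) it contains a point $p_t\in F$. With $\theta=\sup_l\mu_F(S^l\xi)$,
$$a-\theta\|v_t\|\le a-\theta\|p_t\|\le\psi_I(p_t)\le a-ct+o(t).$$
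Since $\|v_t\|\le t+o(t)$, we conclude that $c\le\theta$. $\square$

**Theorem 3.1.** *Let $E$ be admissible, and let $T_1,\dots,T_N:C\to C$ be nonexpansive mappings with $F\ne\emptyset$ satisfying (i) and (ii′). Let $\{x_n\}$ be generated by (IS), where (C1) and (B1) hold. Assume one of the following:*

(a) *(D1) holds;*

(b) *(D2) holds, $\sum|\beta_{n+1}-\beta_n|<\infty$, and $\{x_n\}$ is asymptotically regular.*

*Then $\{x_n\}$ converges strongly to $Q(f)$.*

*Proof.* After a translation we may assume $Q(f)=0$. Put $u=f(0)$, so that $\langle u,Jp\rangle\le0$ for $p\in F$. We divide the proof into five steps.

STEP 1. *Basic estimates.* Put
$$d_n=\|x_n\|,\qquad e_n=d_n-\tfrac12\|x_n+T_{n+1}x_n\|\ge0,\qquad\bar e_n=e_n+\dots+e_{n+N-1}.$$
Since $d_{n+1}\le(1-(1-k)\alpha_n)d_n+\alpha_n\|u\|$, the sequence $\{x_n\}$ is bounded. Let $L$ bound all $\|f(x_n)-y_n\|$ and $\|x_n-T_{n+1}x_n\|$. Then
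$$\|x_{n+1}-T_{n+1}x_n\|\le L(\alpha_n+\beta_n), \tag{3.4}$$
$$\|x_{n+1}-p\|\le\|x_n-p\|+L\alpha_n\qquad(p\in F). \tag{3.5}$$
When $\beta_n\le\frac12$, the identity $y_n=\beta_n(x_n+T_{n+1}x_n)+(1-2\beta_n)T_{n+1}x_n$ gives
$$d_{n+1}\le d_n-2\beta_ne_n+L\alpha_n. \tag{3.6}$$
Finally, $\|x_{n+1}-\alpha_nu\|\le(1-(1-k)\alpha_n)d_n$, so (2.1) gives
$$d_{n+1}^2\le(1-(1-k)\alpha_n)d_n^2+2\alpha_n\langle u,Jx_{n+1}\rangle. \tag{3.7}$$
Suppose that $R:=\limsup d_n>0$, and put $\gamma=(1-k)R^2/4$.

STEP 2. *We construct states $\xi_1,\xi_2,\dots$ with $\varphi_{\xi_l}(0)=R^2/2$ and $\langle u,j_{\xi_l}\rangle\ge\gamma$.* In the spirit of Maingé [12], we work where $d_n$ hardly decreases.

Let $\nu$ be a large integer and $\delta=1/\nu$. The indices chosen below depend on $\nu$, but the constants in $O(\cdot)$ do not. Choose $n_0\ge\nu$ such that
$$d_n\le R+\delta^2,\qquad\alpha_n\le\delta^4,\qquad\beta_n\le\delta\qquad(n\ge n_0).$$
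In case (a), require also that $\alpha_n\le\delta^2\beta_{n+i}$ for $n\ge n_0$ and $1\le i\le N$. In case (b), require also that $\sum_{n\ge n_0}|\beta_{n+1}-\beta_n|\le\delta$ and that (D2) holds from $n_0$ on with $\varepsilon=\delta^3/3$.

Choose $b$ with $d_b\ge R-\delta^2$ and $\alpha([n_0,b))\ge\delta$. Let $a\ge n_0$ be the largest index with $\alpha([a,b))\ge\delta$. Then, using (3.6),
$$\delta\le\alpha([a,b))\le2\delta,\qquad\max_{a\le n\le b}|d_n-R|=O(\delta),\qquad\sum_{n=a}^{b-1}\beta_ne_n=O(\delta). \tag{3.8}$$
Since $d_b^2-d_a^2\ge-4R\delta^2$, summing (3.7) gives
$$\sum_{n=a}^{b-1}\alpha_n\langle u,Jx_{n+1}\rangle\ge(2\gamma-O(\delta))\,\alpha([a,b)).$$
The pairings are bounded. So there is $\kappa>0$, independent of $\nu$, such that the set $B=\{n\in[a,b):\langle u,Jx_{n+1}\rangle\ge\gamma\}$ has $\alpha(B)\ge2\kappa\delta$ for large $\nu$.

Remove from $B$ the indices $n\ge b-N$. In case (a), remove also those with $\bar e_{n+1}>\delta$. In that case (3.8) gives
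$$\sum_{n=a}^{b-N-1}\alpha_n\bar e_{n+1}\le N\delta^2\sum_{n=a}^{b-1}\beta_ne_n=O(\delta^3).$$
So the removals lower $\alpha(B)$ by $O(\delta^2)$, and $\alpha(B)\ge\kappa\delta$ still holds for large $\nu$.

Let $i_1=\min B$. As long as possible, let $i_{l+1}$ be the least element of $B$ with $\alpha([i_l,i_{l+1}))\ge\delta^3$. The chosen indices divide $B$ into pieces of $\alpha$-weight at most $2\delta^3$, so there are at least $\kappa/(2\delta^2)$ of them. Hence, for each fixed $l$, the index $n_l=i_l+1\in[a,b]$ is defined for all large $\nu$. Moreover,
$$n_{l+1}-n_l\ge\nu,\qquad\text{and in case (b)}\quad\beta([n_l,n_{l+1}))\ge1. \tag{3.9}$$
The first inequality follows from $\alpha_n\le\delta^4$. The second holds because (D2) gives $\beta([i_l,i_{l+1}))\ge2$.

Let $\xi_l=(x_{n_l})_\nu$, with the finitely many undefined terms set equal to $0$. These states have the required properties.

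STEP 3. *Fix $l$. Let $n=n(\nu)\ge n_l$ satisfy $n_{l+1}-n\to\infty$ and $\bar e_n\to0$ as $\nu\to\infty$, and let $\eta=(x_n)_\nu$. We show that $\mu(\eta)\le\mu_F(\xi_{l+1})$.*

Choose $r$ such that $n\equiv r\pmod N$ for all $\nu$ in some member of $\mathcal U$. Put $\eta^0=\eta$ and $\eta^i=T_{r+i}\eta^{i-1}$. By (3.4), $\lim_{\mathcal U}\|\eta^i_\nu-x_{n+i}\|=0$ for each $i$. So $\varphi_{\eta^i}(0)=R^2/2$ by (3.8). For $0\le i<N$,
$$\lim_{\mathcal U}\tfrac12\|\eta^i_\nu+\eta^{i+1}_\nu\|=\lim_{\mathcal U}(d_{n+i}-e_{n+i})=R,$$
and Lemma 2.2(1) gives $j_{\eta^i}=j_{\eta^{i+1}}$. Thus Lemma 3.1 yields $\mu(\eta)\le\sup_i\mu_F(\eta^i)$.

For $p\in F$, (3.5) and (3.8) give
$$\varphi_{\eta^i}(p)\ge\varphi_{\xi_{l+1}}(p)\ge R^2/2-\mu_F(\xi_{l+1})\|p\|.$$
Hence $\mu_F(\eta^i)\le\mu_F(\xi_{l+1})$ for every $i$, and the assertion follows.

STEP 4. *We show that $\mu(\xi_l)\le\mu_F(\xi_{l+1})$ for every $l$.* In case (a) this is Step 3 with $n=n_l$.

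In case (b), let $n'$ be the least index with $\beta([n_l,n'])\ge\sqrt\delta$. This sum is at most $2\sqrt\delta$. Since $\beta_n\le\delta$, (3.9) shows that $n_{l+1}-n'\to\infty$. By (3.8) and the bound on the variation of $\{\beta_n\}$,
$$\sum_{n=n_l}^{n'}\beta_n\bar e_n\le\sum_{i=0}^{N-1}\sum_{n=n_l}^{n'}\big(\beta_{n+i}+|\beta_{n+i}-\beta_n|\big)e_{n+i}=O(\delta).$$
So some $n\in[n_l,n']$ has $\bar e_n=O(\sqrt\delta)$. Let $\eta=(x_n)_\nu$. By Step 3 it suffices to prove $\mu(\xi_l)\le\mu(\eta)$.

Asymptotic regularity and (3.4) give $\|x_m-Sx_m\|\to0$ as $m\to\infty$. Hence $\varphi_{\xi_l}(Sy)\le\varphi_{\xi_l}(y)$ on $C$. Choose $v\in V$ with $\langle v,j_{\xi_l}\rangle=\mu(\xi_l)$, and fix $t>0$. Since $E$ is admissible, the $S$-invariant set
$$\{y\in C:\|y\|\le\|v_t\|,\ \varphi_{\xi_l}(y)\le\varphi_{\xi_l}(v_t)\}$$
contains a fixed point $z$ of $S$.

The point $z_\nu=T_n\cdots T_{n_l+1}z$ depends only on the residues of $n_l$ and $n$ modulo $N$. So it has a constant value $z'$ on a member of $\mathcal U$, and $\|z'\|\le\|z\|\le\|v_t\|$. By (3.4),
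$$\|x_n-z_\nu\|\le\|x_{n_l}-z\|+L(2\delta+2\sqrt\delta).$$
Using (3.2) and (2.4), we obtain
$$R^2/2-\mu(\eta)\|v_t\|\le\varphi_\eta(z')\le\varphi_{\xi_l}(z)\le R^2/2-t\mu(\xi_l)+o(t).$$
Letting $t\downarrow0$ gives $\mu(\xi_l)\le\mu(\eta)$.

STEP 5. *We reach a contradiction.* By Step 4,
$$\mu_F(\xi_l)\le\mu(\xi_l)\le\mu_F(\xi_{l+1})\le R .$$
So $\mu(\xi_l)$ and $\mu_F(\xi_l)$ have a common limit $\mu_*$. Since $u\in K$, we have $\gamma\le\|u\|\mu(\xi_l)$, and hence $\mu_*>0$.

By the definition of $\mu_F$ and (2.3), for large $l$ there are $p_l\in F\setminus\{0\}$ such that $w_l=p_l/\|p_l\|$ satisfies $\langle w_l,j_{\xi_l}\rangle\to\mu_*$. Since $\langle u,Jw_l\rangle\le0$, (2.2) gives
$$\|w_l+tu\|\le\tfrac12+\tfrac12\|w_l+tu\|^2\le1+t\omega(t),$$
with $\omega$ independent of $l$. As $w_l+tu\in K$,
$$\langle w_l,j_{\xi_l}\rangle+t\gamma\le\langle w_l+tu,j_{\xi_l}\rangle\le\mu(\xi_l)(1+t\omega(t)).$$
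Letting $l\to\infty$ gives $\gamma\le\mu_*\omega(t)$ for every $t>0$, which is impossible. Hence $R=0$. $\square$

**Corollary 3.1.** *Let $T_1,\dots,T_N:C\to C$ be nonexpansive with $F\ne\emptyset$. Suppose that either*

(1) *$E$ is admissible and the $T_i$ commute, or*

(2) *$E$ is uniformly smooth and (i) holds.*

*If (C1), (B1) and (D1) hold, then (IS) converges strongly to $Q(f)$.*

*Proof.* Only (ii′) needs checking. In case (1) it follows from Bruck's theorem [4]: commuting nonexpansive self-mappings of a nonempty weakly compact convex set have a common fixed point if all its nonempty closed convex subsets have the fixed point property.

In case (2), $E$ has normal structure [7]. By (3.1), any two right ideals of $\Gamma$ share a power of $S$, so $\Gamma$ is left reversible. By Lim's theorem [11], a left reversible semigroup of nonexpansive self-mappings of a nonempty weakly compact convex set with normal structure has a common fixed point. $\square$

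**Remark 3.1.** As in [9, Remark 3.2], (H3) and $\sum\alpha_n=\infty$ imply asymptotic regularity. Indeed, $\{x_n\}$ is bounded, so for some constant $L'$,
$$\|x_{n+N+1}-x_{n+1}\|\le(1-(1-k)\alpha_{n+N})\|x_{n+N}-x_n\|+L'\big(|\alpha_{n+N}-\alpha_n|+|\beta_{n+N}-\beta_n|\big),$$
and Lemma 2.1 applies.

We next show that averaging which does not vanish can destroy convergence, even when one cycle without averaging would reach $F$ exactly.

**Theorem 3.2.** *Suppose that either (H4) holds, or*
$$\sum\alpha_n=\infty,\qquad\sum|\beta_{n+1}-\beta_n|<\infty,\qquad\lim\beta_n>0 .$$
*Then there are an admissible space $E$ isomorphic to $\ell_2$, an integer $N$, nonexpansive self-mappings $T_1,\dots,T_N$ of the closed unit ball $C$, and $u\in C$, such that:*

(1) *$F=\{0\}$ and every cyclic product is identically $0$, so that (i) and (ii) hold;*

(2) *for $f\equiv u$ and $x_0=u$, the sequence (IS) satisfies $\|x_n\|=1$ for all $n$.*

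*Proof.* STEP 1. *Choice of constants.* Let $\epsilon_i=1$ for odd $i$ and $\epsilon_i=0$ for even $i$. Define $s_n\in[0,1)$ by
$$s_0=0,\qquad s_{n+1}=(1-\alpha_n)\big(\beta_ns_n+(1-\beta_n)\epsilon_{n+1}\big). \tag{3.10}$$
We claim that $\sup s_n<1$. Note that $s_{2l+1}\le1-\beta_{2l}(1-s_{2l})$.

Under (H4), all $\beta_n$ lie in $[b,1-b]$ for some $b>0$. Then $s_{2l}\le1-b$ and $s_{2l+1}\le1-b^2$.

In the other case, put $\theta_l=(1-\alpha_{2l})(1-\alpha_{2l+1})$. Since $\beta(1-\beta)\le(1-\beta^2)/2$,
$$s_{2l+2}\le\theta_l\big(\tfrac12+\beta_{2l}^2(s_{2l}-\tfrac12)\big)+|\beta_{2l+1}-\beta_{2l}| .$$
Lemma 2.1, applied to $(s_{2l}-\frac12)^+$, gives $\limsup s_{2l}\le\frac12$. Hence $\limsup s_{2l+1}\le1-\frac12\lim\beta_n<1$, and the claim follows.

Choose $\sigma\in(0,1)$ with $\sup s_n\le1-\sigma$. Then choose an even integer $m\ge128/\sigma$, and $c\in(0,1)$ with $1-c\le\sigma/4$ and $c^m\ge\frac12$. In particular $c>\frac12$.

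STEP 2. *The space.* Let $H=\mathbb R\oplus\mathbb R\oplus\ell_2$, with Hilbert norm $|\cdot|_2$. Write $x=(\tau,\rho,w)$, where $w=(w_l)_{l\ge1}$, and put
$$|x|=\max\Big\{|\tau|,\ |\rho|,\ |w|_2,\ \sup_l|\tau-w_l|\Big\},\qquad Ax=(\tau,\rho,(2^{-l}w_l)_l).$$
We smooth $|\cdot|$ by a standard construction (cf. [5, Chapter II]):
$$\|x\|^2=\inf_{h\in H}\Big(\frac{|x-Ah|^2}{c}+\frac{|h|_2^2}{1-c}\Big).$$
Then $\|x\|\le|x|/\sqrt c$. If a seminorm $\pi$ satisfies $\pi(x)\le|x|$ and $\pi(Ah)\le\theta|h|_2$, the Cauchy–Schwarz inequality gives $\pi(x)\le(c+(1-c)\theta^2)^{1/2}\|x\|$. Therefore
$$\max\{|\tau|,|\rho|,|w|_2\}\le\|x\|,\qquad|\tau-w_l|\le\big(1+(1-c)4^{-l}\big)\|x\|. \tag{3.11}$$
Thus $E=(H,\|\cdot\|)$ is isomorphic to $\ell_2$. We also have
$$|\tau|\le1,\quad\sup_l|\tau-w_l|\le1,\quad|\rho|\le c,\quad|w|_2\le c\quad\Longrightarrow\quad\|x\|\le1. \tag{3.12}$$
Indeed, $\tau$ and all $\tau-w_l$ then lie in $[-1,1]\cap[\tau-c,\tau+c]$. This set is contained in $[a-c,a+c]$ for some $|a|\le1-c$. Taking $h=(a,0,0)$ gives $\|x\|^2\le c+(1-c)$.

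Replacing $h$ by $h\pm th_0$ in the infimum shows that, for $v=Ah_0$,
$$0\le\|x+tv\|^2+\|x-tv\|^2-2\|x\|^2\le2t^2|h_0|_2^2/(1-c).$$
Since $A$ has dense range, the middle expression is $o(t)$ for every $v\in E$, uniformly for bounded $x$. So the norm is uniformly Gâteaux differentiable.

If $E$ lacked normal structure, it would contain a weakly null sequence $x^n=(\tau^n,\rho^n,w^n)$ of diameter $1$ with $\|x^n\|\to1$ [7]. Then $\tau^n,\rho^n\to0$, so $\liminf|w^n|_2^2\ge c$. Since $w^n$ is weakly null in $\ell_2$ and $|w^n-w^{n'}|_2\le1$, this forces $2c\le1$, a contradiction. By Kirk's theorem [6], $E$ is admissible.

STEP 3. *The mappings.* Define $W:[0,\infty)\to\ell_2$ by
$$W_l(r)=\tfrac14\min\{(r-2^{-l})^+,\,2^{-l}\}.$$
The coordinates vary on nonoverlapping intervals, so $W$ is $\frac14$-Lipschitz. Also $W(0)=0$, and $W(r)=\bar w:=(2^{-l-2})_l$ for $r\ge1$. Put
$$Z=\{(1,\rho,s\bar w):0\le\rho\le c,\ 0\le s\le1-\sigma\},\qquad g(x)=(1-\operatorname{dist}(x,Z))^+ .$$
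By (3.11) and (3.12), every point of $Z$ has norm $1$. The function $g$ is $1$-Lipschitz, equals $1$ on $Z$, and satisfies $g(x)\le\tau^+$.

For $i\ge1$ and $x=(\tau,\rho,w)\in C$ define
$$r_i(x)=\begin{cases}c\,g(x),&i\equiv1\pmod m,\\ c\,|\rho|,&\text{otherwise},\end{cases}\qquad T_ix=\big(g(x),\ r_i(x),\ \epsilon_iW(g(x)+r_i(x))\big).$$
Then $T_i0=0$ and $T_{i+m}=T_i$. We take $N=2m$.

For $x\ne x'$, write $(T_ix-T_ix')/\|x-x'\|=(\hat\tau,\hat\rho,\hat w)$. Then $|\hat\tau|\le1$, $|\hat\rho|\le c$ and $|\hat w|_2\le\frac12\le c$. Each $\hat w_l$ equals $\theta(\hat\tau+\hat\rho)$ for some $\theta\in[0,\frac14]$, so
$$|\hat\tau-\hat w_l|=|(1-\theta)\hat\tau-\theta\hat\rho|\le1 .$$
By (3.12), $T_i$ is nonexpansive. Since $T_i0=0$, it maps $C$ into $C$.

STEP 4. *The cyclic products vanish.* We first show that
$$g\big(\tau,\rho,W(\tau+\rho)\big)\le(\tau-\sigma\rho/32)^+,\qquad\tau,\rho\in[0,1]. \tag{3.13}$$
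Call the point on the left $x$. We may assume $g(x)>0$, so that $r=\tau+\rho>0$. Let $l\ge1$ be least with $2^{1-l}\le r$. Then $2^{-l}\ge r/4$ and $W_l(r)=2^{-l-2}$. Let $z\in Z$ be nearest to $x$, so that $\|z-x\|<1$. The second inequality of (3.11), applied to $z-x$, gives
$$1-\tau+\sigma2^{-l-2}\le\|z-x\|+(1-c)4^{-l}\le\|z-x\|+\sigma2^{-l-3}.$$
Hence $g(x)\le\tau-\sigma2^{-l-3}\le\tau-\sigma r/32$, which proves (3.13).

Now fix $x\in C$, and let $\tau_i,\rho_i$ be the first two coordinates of $T_i\cdots T_1x$. For $1\le i\le m$ we have $\rho_i=c^i\tau_1\ge\tau_1/2$. We always have $\tau_{i+1}\le\tau_i$, and for odd $i\le m$, (3.13) gives
$$\tau_{i+1}\le(\tau_i-\sigma\tau_1/64)^+ .$$
There are $m/2\ge64/\sigma$ such indices, so $\tau_{m+1}=0$. Since $m+1\equiv1\pmod m$, it follows that $T_{m+1}\cdots T_1x=0$.

Every product of $2m$ consecutive mappings contains this block, and all $T_i$ fix $0$. This proves (1).

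STEP 5. *The iterates.* Let $u=(1,0,0)\in Z$. If $x\in Z$, then $T_ix=(1,\rho',\epsilon_i\bar w)$ with $\rho'\in[0,c]$. By induction and (3.10), $x_n=(1,\rho_n,s_n\bar w)\in Z$ for suitable $\rho_n\in[0,c]$. This proves (2). $\square$

Combining the two theorems, we obtain an exact criterion.

**Theorem 3.3.** *Let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy (H3). The following are equivalent.*

(1) *The sequence (IS) converges strongly to $Q(f)$ for every admissible $E$, every $C$, every $N\ge2$, all nonexpansive $T_1,\dots,T_N:C\to C$ with $F\ne\emptyset$ satisfying (i) and (ii′), every contraction $f$, and every $x_0\in C$.*

(2) *Conditions (C1), (B1) and (D2) hold.*

*Proof.* Theorem 3.1(b) and Remark 3.1 show that (2) implies (1).

Assume (1). Take $C=\mathbb R$, $T_1=T_2=I$, $f\equiv0$ and $x_0=1$. Then $x_n=\prod_{l<n}(1-\alpha_l)\to0$, so $\sum\alpha_n=\infty$. By (H3) the limit of $\beta_n$ exists, and by Theorem 3.2 it is $0$.

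Next take the Euclidean plane $C=\mathbb C$, with $T_1x=\mathrm ix$, $T_2x=-\mathrm ix$ and $f\equiv1$. Here $F=\{0\}$, and (i) and (ii′) hold, so $x_n\to0$. We have
$$|x_{n+1}-T_{n+1}x_n-\alpha_n|\le(\alpha_n+2\beta_n)|x_n| .$$
Put $a_n=\operatorname{Re}\big((1+(-1)^n\mathrm i)x_n\big)$. Then
$$|a_{n+1}-a_n-\alpha_n|\le3(\alpha_n+\beta_n)|x_n| .$$
Given $\theta\in(0,\frac16]$, choose $n_0$ with $|x_n|\le\theta$ for $n\ge n_0$. Summing over an interval $\Lambda$ of integers $\ge n_0$ gives
$$\alpha(\Lambda)\le3\theta\big(1+\alpha(\Lambda)+\beta(\Lambda)\big).$$
Hence $\alpha(\Lambda)\le6\theta(1+\beta(\Lambda))$, which is (D2). Taking one-point intervals shows that $\alpha_n\to0$, so (C1) holds as well. $\square$

**Remark 3.2.** (1) Conditions (C1) and (D2) force $\sum\beta_n=\infty$. Thus, under (H3), statement (1) of Theorem 3.3 implies all of (H1) and (H2). For $\alpha_n=(n+2)^{-a}$ and $\beta_n=\frac12(n+2)^{-b}$, with $a>0$ and $b\ge0$, that statement holds exactly when $0<b<a\le1$.

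(2) Under (D1), Theorem 3.1 removes asymptotic regularity from [9, Theorem 3.1] and weakens (ii) to the necessary condition (ii′). For $N=2$, condition (i) says that the mappings commute, so Corollary 3.1 removes (ii) altogether.

(3) Take $\beta_n$ constant and $\alpha_n=1/(n+2)$. By Remark 3.1, the example of Theorem 3.2 satisfies every hypothesis of [9, Theorem 3.1] except (B1). So (B1) cannot be omitted there or replaced by (H4).

(4) Condition (i) cannot be omitted from Theorem 3.1. Take $E$ and $T_1$ as in Steps 2 and 3 of the proof of Theorem 3.2, with $\sigma=\frac12$. Let $N=2$, and redefine $T_2(\tau,\rho,w)=(\tau,0,0)$. By (3.13), $Fix(T_1)=\{0\}=F$, so (ii′) holds. If all $\beta_n\le\frac12$, then $s_{2l}\le\frac12$ in (3.10). With $f\equiv u$ and $x_0=u=(1,0,0)$, the even iterates therefore stay in $Z$ and do not approach $0$.

(5) In Theorem 3.2 the number $N$ depends on the parameters. We have not decided whether (B1) remains necessary for a fixed $N\ge2$, for commuting mappings, or within uniformly smooth spaces.

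## REFERENCES

1. K. Aoyama and M. Toyoda, *Approximation of common fixed points of strongly nonexpansive sequences in a Banach space*, arXiv:1804.10757.
2. H. H. Bauschke, *The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space*, J. Math. Anal. Appl. 202 (1996), 150–159.
3. R. E. Bruck, *Properties of fixed-point sets of nonexpansive mappings in Banach spaces*, Trans. Amer. Math. Soc. 179 (1973), 251–262.
4. R. E. Bruck, *A common fixed point theorem for a commuting family of nonexpansive mappings*, Pacific J. Math. 53 (1974), 59–71.
5. R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.
6. W. A. Kirk, *A fixed point theorem for mappings which do not increase distances*, Amer. Math. Monthly 72 (1965), 1004–1006.
7. K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.
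8. S. Ishikawa, *Common fixed points and iteration of commuting nonexpansive mappings*, Pacific J. Math. 80 (1979), 493–501.
9. J. S. Jung, *Convergence theorems on viscosity approximation methods for finite nonexpansive mappings in Banach spaces*.
10. T. H. Kim and H. K. Xu, *Strong convergence of modified Mann iterations*, Nonlinear Anal. 61 (2005), 51–60.
11. T. C. Lim, *Characterizations of normal structure*, Proc. Amer. Math. Soc. 43 (1974), 313–319.
12. P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. 16 (2008), 899–912.
13. A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. 241 (2000), 46–55.
14. OpenAI, *Fixed points of nonexpansive maps in reflexive Banach spaces*, preprint (2026), github.com/openai/math.
15. S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. 75 (1980), 287–292.
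16. T. Suzuki, *Common fixed points of commutative semigroups of nonexpansive mappings*, arXiv:math/0404428.
17. T. Suzuki, *Browder's type strong convergence theorems for infinite families of nonexpansive mappings in Banach spaces*, Fixed Point Theory Appl. 2006, Article ID 59692.
18. T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc. 135 (2007), 99–106.
19. W. Takahashi and Y. Ueda, *On Reich's strong convergence theorems for resolvents of accretive operators*, J. Math. Anal. Appl. 104 (1984), 546–553.
20. H. K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl. 298 (2004), 279–291.
21. Y. Yao, R. Chen and J.-C. Yao, *Strong convergence and certain control conditions for modified Mann iteration*, Nonlinear Anal. 68 (2008), 1687–1693.
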